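# Polylogarithmic guarantees for dual decision rules in two-stage robust convex flow problems on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual approach of de Ruiter, Zhen and den Hertog turns a two-stage robust problem with convex recourse into one with linear recourse, to which linear decision rules can be applied. The quality of these rules has been assessed after solving, by sampled lower bounds. We prove an a priori guarantee for multicommodity flow on undirected networks. The edge costs are arbitrary nondecreasing convex functions of the load, and may include hard capacities and depend on the here-and-now decision. The demand lies in a packing polytope.

The value obtained with dual linear decision rules is at most the fully adjustable optimum for the uncertainty set scaled by a factor $\alpha$. If there are at most $N$ nodes and commodities, and each demand occurs in boundedly many constraints of the uncertainty set, then $\alpha=O(\log^2N)$. This covers budget and hose sets and is tight up to a factor $\log\log N$. If a demand can occur in $\Delta$ constraints, the bound is multiplied by $O(\log\Delta/\log\log\Delta)$. For a common sink, with individual bounds and one bound on total demand, the worst-case factor is $\Theta(\log N)$. The logarithmic upper bound also holds for the distribution problem with commitments on which the dual approach was first tested, when transport costs are symmetric.

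**Key words:** Adjustable robust optimization, convex recourse, duality, linear decision rules, network flows, approximation guarantees.

## 1. Introduction

Linear decision rules are the standard approximation for adjustable robust linear optimization (Ben-Tal et al., 2004). With convex recourse costs they lead to the maximization of a convex function over the uncertainty set. De Ruiter et al. (2023), extending Bertsimas and de Ruiter (2016), avoid this by dualizing twice and applying linear decision rules to the resulting problem. Their first experiment is a distribution problem with quadratic costs on a network, and there the rules come close to sampled lower bounds. They give no bound on the loss in this problem that is known before solving it.

For linear covering recourse, such bounds are well developed. Bertsimas and Goyal (2012) obtain a ratio of the order of the square root of the number of uncertain parameters. El Housni and Goyal (2021) obtain a logarithmic ratio for budget sets, and El Housni et al. (2021a) a polylogarithmic ratio for packing polytopes. The last two results need a nonnegative recourse matrix, which excludes flow conservation. In fact, El Housni and Goyal (2021) show that the cost ratio of affine policies can be unbounded for lot-sizing on a network, and they ask for policies with guarantees when the recourse matrix is a network matrix. For metric facility location with at most $k$ unit demands, linear costs and no edge capacities, El Housni et al. (2021b) prove the ratio $O(\log k/\log\log k)$.

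The literature on oblivious routing treats other special objectives on undirected networks with $n$ nodes. A fixed routing loses a factor $O(\log n)$ for congestion (Räcke, 2008), for linear capacity costs (a result of Gupta, see Goyal et al., 2011), and for an $\ell_p$-norm of the loads (Englert and Räcke, 2009). Ghaffari et al. (2021) control congestion together with a prescribed hop bound; see also arXiv:2612.11460. These results do not cover general convex costs. Already when transport costs and capacities are both present, no fixed routing is competitive for all demand vectors (see the example in Ghaffari et al., 2021, §1.2). Moreover, a good fixed routing still leaves a convex maximization problem to be solved for its worst-case cost.

We show that the dual approach overcomes both difficulties for packing uncertainty sets. Since costs may be arbitrarily steep or infinite, we measure conservatism by a scaling of the uncertainty set $\mathcal U$, as in Ben-Tal and Nemirovski (2002). With $\operatorname{opt}$ the fully adjustable value and $\operatorname{ldr}$ the value of dual linear decision rules, our guarantees read
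$$\operatorname{opt}(\mathcal U)\le \operatorname{ldr}(\mathcal U)\le \operatorname{opt}(\alpha\,\mathcal U).$$
All of them concern undirected networks. Our contributions are:

1. For separable nondecreasing convex costs and a packing polytope in which each demand occurs in boundedly many constraints, we prove $\alpha=O(\log^2N)$. Here $N$ bounds the numbers of nodes and commodities. We also give the dependence on the number of constraints per demand. The factor does not depend on the cost functions or on the magnitudes of the data, and a fixed routing achieves the same guarantee. We know of no earlier polylogarithmic guarantee for this model, even for linear costs with edge capacities.

2. For a common sink, with individual demand bounds and one bound on total demand, we prove $\alpha=O(\log N)$. We derive the same order for the distribution problem with commitments of de Ruiter et al. (2023), with symmetric transport costs.

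3. We show that the second bound is tight and that the first is tight up to a factor $\log\log N$. These lower bounds hold for all linear decision rules in the dualized problem.

4. We obtain cost ratios for models that can be scaled up at polynomially growing cost. We also extend the guarantee to separable convex uncertainty sets, such as the nonnegative part of an axis-parallel ellipsoid.

The proofs convert the multipliers of the decision rule problem into a random scenario, and they use several known ideas. Exponential weights on cluster centres are a fractional version of the clustering of Miller et al. (2013). The telescoping of logarithmic volumes comes from Fakcharoenphol et al. (2004). Random scenarios for packing sets are used by El Housni et al. (2021a), and rounding with alteration for column-sparse packing problems by Bansal et al. (2012). Our lower bounds build on the expander instance of Goyal et al. (2011).

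In §2 we state the model and the main results. The upper bounds are proved in §3. We treat the distribution problem in §4 and the lower bounds in §5.

**Notation.** The all-one vector is $\mathbf 1$. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, componentwise for vectors. The convex conjugate of $g$ is $g^*$. By the minimax theorem we mean the version in which one of the two convex sets is compact (Sion, 1958).

## 2. Linear decision rules in the dual formulation

### 2.1. Framework

Consider a connected undirected multigraph with $n$ nodes and edge set $E$. Commodity $k=1,\dots,K$ has distinct end nodes $s_k,t_k$ and demand $\zeta_k$. Let $\mathcal P_k\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of simple $s_k$–$t_k$ paths. The possible load vectors form the set $\mathcal Y(\zeta)=\sum_k\zeta_k\mathcal P_k$. A *fixed routing* chooses $\varphi^k\in\mathcal P_k$ in advance and uses the loads $\sum_k\zeta_k\varphi^k$. The fully adjustable problem is
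$$
\operatorname{opt}(\mathcal U)=\inf_{x\in\mathcal X}\{f(x)+W(x,\mathcal U)\},\qquad
W(x,\mathcal U)=\sup_{\zeta\in\mathcal U}\ \min_{y\in\mathcal Y(\zeta)}\ \sum_{e\in E}g_e(x,y_e). \tag{1}
$$

**Assumption 1.** *Each $g_e:\mathbb R^{n_x}\times\mathbb R_+\to\mathbb R\cup\{\infty\}$ is closed, convex and nondecreasing in its last argument, and $g_e(x,0)$ is finite for $x\in\mathcal X$. The uncertainty set is a packing polytope*
$$\mathcal U=\{\zeta\ge0: D\zeta\le\mathbf 1\}, \tag{2}$$
*where $D\ge0$ has between $1$ and $\Delta$ nonzero entries in each column.*

A capacity is modelled by an infinite cost above it. Stock $x_i$ at node $i$ is an edge of capacity $x_i$ from $i$ to an auxiliary common sink. The budget set
$$\mathcal U=\{\zeta:\ 0\le\zeta\le\hat\zeta,\ \mathbf 1^\top\zeta\le\Gamma\},\qquad \hat\zeta>0,\ \Gamma>0, \tag{3}$$
has $\Delta=2$. So do weighted budget sets, and hose sets, which bound the total demand at each node. A nominal demand can be included as an extra commodity with its own upper bound. It is then scaled along with the rest of $\mathcal U$.

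### 2.2. The dualized problem and the main results

Give each edge an adjustable copy of $x$, tied to $x$ by an equation. The arc-flow formulation of (1) then has the format of de Ruiter et al. (2023). Consecutive dualization, with one epigraph variable per edge, gives
$$
W(x,\mathcal U)=\sup_{(u,v,w,\tilde z)\in\mathcal V}\ \min_{\lambda\ge0}\Big\{\mathbf 1^\top\lambda+\sum_e(u_e^\top x-\tilde z_e)\ \Big|\ (D^\top\lambda)_k\ge v^k_{s_k}-v^k_{t_k}\ \ \forall k\Big\}, \tag{4}
$$
where
$$\mathcal V=\big\{(u,v,w,\tilde z):\ |v_i^k-v_j^k|\le w_e,\ \ g_e^*(u_e,w_e)\le\tilde z_e\quad\forall k,\ \forall e=\{i,j\}\big\}.$$
To verify (4), write each $g_e$ as its biconjugate and apply the minimax theorem over $\mathcal Y(\zeta)$. Then use linear programming duality for the shortest paths and for $\mathcal U$. No Slater condition is needed, because $\mathcal Y(\zeta)$ is compact.

Let $A(x,\mathcal U)$ be the best worst-case value in (4) when $\lambda$ is a feasible affine function of $(u,v,w,\tilde z)$, and let
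$$\operatorname{ldr}(\mathcal U)=\inf_{x\in\mathcal X}\{f(x)+A(x,\mathcal U)\}.$$
This is the approximation of de Ruiter et al. (2023). For convex $f$ and $\mathcal X$ it is a convex problem with polynomially many variables and robust linear constraints. Put
$$N=\max\{n,K\},\qquad L=\lceil\log_2(2N)\rceil\ge2,\qquad \kappa(\Delta)=1+\frac{2+2\ln\Delta}{\ln(\mathrm e+\ln\Delta)}.$$

**Theorem 1.** *Let Assumption 1 hold and let $\alpha=2^{22}\kappa(\Delta)L^2$. Then for every $x\in\mathcal X$,*
$$W(x,\mathcal U)\le A(x,\mathcal U)\le W(x,\alpha\,\mathcal U).$$
*Hence $\operatorname{opt}(\mathcal U)\le\operatorname{ldr}(\mathcal U)\le\operatorname{opt}(\alpha\,\mathcal U)$. Moreover, for every $x\in\mathcal X$ some fixed routing has cost at most $W(x,\alpha\,\mathcal U)$ for all $\zeta\in\mathcal U$.*

**Theorem 2.** *If, in addition, all commodities have the same sink and $\mathcal U$ has the form (3), then Theorem 1 holds with $\alpha=2^{14}L$.*

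The constants are large and have not been optimized, so these are statements about growth rates. The next theorem limits how far the rates can be improved. We omit $x$ when it is absent or fixed.

**Theorem 3.** *There are a constant $c_0>0$ and three families of instances with $N\to\infty$ for which $A(\mathcal U)>W(\alpha\,\mathcal U)$. They satisfy Assumption 1, have a common sink, finite costs and no here-and-now variables, and respectively:*

*(a) $\mathcal U$ has the form (3) and $\alpha=c_0\log N$;*

*(b) $\mathcal U$ is a box intersected with one weighted budget constraint, so $\Delta=2$, and $\alpha=c_0\log^2N/\log\log N$;*

*(c) the network is a star, $\Delta$ grows superpolynomially in $N$, and $\alpha=c_0\max\{\kappa(\Delta),\sqrt N\}$.*

### 2.3. Rules that use one parameter per edge

Fix $x$ and put $g_e(y)=g_e(x,y)-g_e(x,0)$. This shifts all values by the same constant. Delete the edges with $g_e(y)=\infty$ for all $y>0$. If this separates the ends of a commodity, then $W=\infty$ and there is nothing to prove. Otherwise define, for $t\ge0$,
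$$\psi_e(t)=\inf_{y>0}\frac{g_e(y)+t}{y}=\max\{w\ge0:g_e^*(w)\le t\}.$$
For $z\in\mathbb R^E_+$, let $\delta_k(z)$ be the distance from $s_k$ to $t_k$ under the edge lengths $\psi_e(z_e)$. The functions $\psi_e$ and $\delta_k$ are finite, continuous, nonnegative, nondecreasing and concave. Biconjugation and the minimax theorem give
$$
g_e(y)=\sup_{t\ge0}\{y\psi_e(t)-t\},\qquad W(\mathcal U)=\sup_{\zeta\in\mathcal U,\ z\ge0}\{\zeta^\top\delta(z)-\mathbf 1^\top z\}. \tag{5}
$$
Define
$$
B(\mathcal U)=\inf_{q^0,\,q^e\ge0}\Big\{\mathbf 1^\top q^0\ \Big|\ \mathbf 1^\top q^e\le1\ \ \forall e,\quad D^\top\Big(q^0+\sum_eq^ez_e\Big)\ge\delta(z)\ \ \forall z\ge0\Big\}. \tag{6}
$$

**Lemma 1.** *We have $W(\mathcal U)\le A(\mathcal U)\le B(\mathcal U)$, and some fixed routing has cost at most $B(\mathcal U)$ on $\mathcal U$.*

*Proof.* The first inequality follows from (4). For the second, put $z_e=\tilde z_e-u_e^\top x+g_e(x,0)$, which is affine in the parameters of (4). On $\mathcal V$ we have $z_e\ge w_ey-g_e(y)$ for all $y\ge0$. Thus $z\ge0$, $w_e\le\psi_e(z_e)$ and $v^k_{s_k}-v^k_{t_k}\le\delta_k(z)$. For $q$ feasible in (6), the rule $\lambda=q^0+\sum_eq^ez_e$ is therefore feasible in (4). Its shifted objective is $\mathbf 1^\top\lambda-\mathbf 1^\top z\le\mathbf 1^\top q^0$.

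By the minimax theorem over $\mathcal P_k$, there is a $\varphi^k\in\mathcal P_k$ with
$$\sum_e\varphi_e^k\psi_e(z_e)\le\Big(D^\top\Big(q^0+\sum_eq^ez_e\Big)\Big)_k\qquad\forall z\ge0.$$
For $\zeta\in\mathcal U$, multiply by $\zeta_k$ and add. The load $y=\sum_k\zeta_k\varphi^k$ satisfies $\sum_e(y_e\psi_e(z_e)-z_e)\le\mathbf 1^\top q^0$ for all $z\ge0$. By (5), its cost is at most $\mathbf 1^\top q^0$. Finally, a best fixed routing exists by compactness and lower semicontinuity. □

**Lemma 2.** *We have*
$$B(\mathcal U)=\sup\Big\{\sum_k\bar\zeta_kd_k-\mathbf 1^\top\mu\ \Big|\ \bar\zeta\in\mathcal U,\ \bar\zeta>0,\ \mu\in\mathbb R_+^E,\ \zeta^e\in\mathcal U\ \ \forall e\Big\}, \tag{7}$$
*where $r_{ek}=\zeta^e_k/\bar\zeta_k$ and $d_k=\delta_k\big((\mu_er_{ek})_{e\in E}\big)$.*

*Proof.* Let $\Omega$ be the compact convex set of $(\omega_{ek})\ge0$ such that $\sum_k\omega_{ek}\zeta_k\le1$ for all $e$ and all $\zeta\in\mathcal U$. By linear programming duality,
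$$B(\mathcal U)=\inf_{\omega\in\Omega}\ \sup_{\bar\zeta\in\mathcal U,\,\bar\zeta>0}\ \sum_k\bar\zeta_k\sup_{z\ge0}\Big\{\delta_k(z)-\sum_e\omega_{ek}z_e\Big\}.$$
Substitute $z=\hat z_{\cdot k}/\bar\zeta_k$ in the $k$-th term. The objective becomes
$$\sum_k\bar\zeta_k\delta_k(\hat z_{\cdot k}/\bar\zeta_k)-\sum_{e,k}\omega_{ek}\hat z_{ek}.$$
It is concave in $(\bar\zeta,\hat z)$ and affine in $\omega$, so the infimum and the supremum can be exchanged. The maximum of $\sum_k\omega_{ek}\hat z_{ek}$ over $\Omega$ is the least $\mu_e\ge0$ with $\hat z_{e\cdot}\in\mu_e\,\mathcal U$, and it is attained at a row of $D$. Writing $\hat z_{e\cdot}=\mu_e\zeta^e$ gives (7). □

In (7) every edge has its own scenario $\zeta^e$, whereas (5) allows only one scenario. The next section compares the two.

## 3. Bounds on the optimal value

By Lemma 1, Theorems 1 and 2 follow once we prove, for the respective $\alpha$, that
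$$B(\mathcal U)\le W(\alpha\,\mathcal U). \tag{8}$$

### 3.1. Combining scenarios

Assume that $W(\alpha\,\mathcal U)$ is finite. Take any $\tau>W(\alpha\,\mathcal U)/\alpha$ and put $\beta=1/\alpha$. By (5),
$$\zeta^\top\delta(z)\le\tau+\beta\,\mathbf 1^\top z\qquad\forall\zeta\in\mathcal U,\ z\ge0. \tag{9}$$
The next lemma extends (9) to a weighted family of scenarios. The total weight may be large, but $\tau$ is not multiplied by it.

**Lemma 3.** *Let $\nu$ be a finite measure with finite support on pairs $(\eta,z)\in\mathcal U\times\mathbb R^E_+$, and suppose that $\int\eta\,d\nu\in\mathcal U$. Then*
$$\int\eta^\top\delta(z)\,d\nu\le\kappa(\Delta)\Big(\tau+\beta\int\mathbf 1^\top z\,d\nu\Big).$$

*Proof.* Let $(\eta^a,z^a)$ have mass $\nu_a$, and let $H_a$ be independent Poisson variables with means $\nu_a$. Put
$$X=\sum_aH_a\eta^a,\qquad Z=\sum_aH_az^a,\qquad Y_k=\max_{l:D_{lk}>0}(DX)_l,\qquad\zeta_k=\frac{X_k}{\max\{1,Y_k\}}.$$
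Then $\zeta\in\mathcal U$.

Since $(D\eta^a)_l\in[0,1]$ and $\mathbb E(DX)_l\le1$, we have $\mathbb E\exp(t(DX)_l)\le\exp(\mathrm e^t-1)$ for $t>0$. Hence $t\,\mathbb EY_k\le\ln\Delta+\mathrm e^t-1$. The choice $\mathrm e^t=\mathrm e+\ln\Delta$ gives $1+\mathbb EY_k\le\kappa(\Delta)$.

For a Poisson variable $H$ with mean $\nu_a$ we have $\mathbb E[HF(H)]=\nu_a\mathbb EF(H+1)$. Raising $H_a$ by one raises $Y_k$ by at most one. With Jensen's inequality this gives
$$\mathbb E\frac{H_a}{\max\{1,Y_k\}}\ge\nu_a\,\mathbb E\frac1{1+Y_k}\ge\frac{\nu_a}{\kappa(\Delta)}.$$
By monotonicity, $X_k\delta_k(Z)\ge\sum_aH_a\eta^a_k\delta_k(z^a)$. Thus $\mathbb E\,\zeta^\top\delta(Z)\ge\kappa(\Delta)^{-1}\int\eta^\top\delta(z)\,d\nu$. Apply (9) to $(\zeta,Z)$ and take expectations. □

Fix a feasible point of (7) and put $\Lambda=\tau+\beta\,\mathbf 1^\top\mu>0$. It suffices to show that $\sum_k\bar\zeta_kd_k\le\alpha\Lambda$, since then the objective in (7) is at most $\alpha\tau$.

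Let $\theta_k=\max_{\zeta\in\mathcal U}\zeta_k$. Then $\theta/K\in\mathcal U$, and we replace $\bar\zeta$ by $(\bar\zeta+\theta/K)/2$. The function $t\mapsto t\delta_k(\hat z/t)$ is nondecreasing, and it loses at most a factor two when $t$ is halved. It therefore suffices to prove
$$\sum_k\bar\zeta_kd_k\le\tfrac12\alpha\Lambda\qquad\text{when }\theta_k/\bar\zeta_k\le2^L\text{ for all }k. \tag{10}$$
In particular, we may assume $r_{ek}\le2^L$. We call $\psi_e(\mu_er_{ek})$ the *$k$-length* of $e$, so that $d_k$ is the least $k$-length of an $s_k$–$t_k$ path.

For an integer $i$, put $\ell^i_e=\psi_e(2^i\mu_e)$ and let $\rho_i$ be the shortest-path distance under $\ell^i$. By concavity,
$$\ell^{i-1}\le\ell^i\le2\ell^{i-1},\qquad\ell^{i+1}-\ell^i\le2(\ell^i-\ell^{i-1}). \tag{11}$$
Given a scale $h>0$ and a node $o$, define a probability distribution on the nodes $c$ in the component of $o$ by
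$$\pi_i(o,c)=\exp(-\rho_i(o,c)/h)\,/\,Z_i(o).$$
The normalizing constant satisfies $1\le Z_i(o)\le n$. We set $\pi_i(o,c)=0$ outside the component. The triangle inequality and $\mathrm e^2<8$ give
$$\pi_i(o,c)\le8\,\pi_i(o',c)\qquad\text{if }\rho_i(o,o')\le h. \tag{12}$$
We also have
$$\sum_c\pi_i(o,c)\frac{\rho_i(o,c)}h\le L,\qquad\sum_c\pi_i(o,c)\frac{\rho_i(o,c)-\rho_{i-1}(o,c)}h\le\ln\frac{Z_{i-1}(o)}{Z_i(o)}. \tag{13}$$
The first sum is the entropy of $\pi_i(o,\cdot)$ minus $\ln Z_i(o)$, so it is at most $\ln n\le L$. The second inequality is Jensen's inequality for the exponential function.

### 3.2. Proof of Theorem 1

We show that a commodity with large $d_k$ either is far from its sink under $\ell^0$, or has large demand in many of the scenarios $\zeta^e$. In the second case we build local scenarios and combine them by Lemma 3.

**Step 1: paths between centres.** Put $b^i=\ell^i-\ell^{i-1}+\ell^i/L$. By (11), $b^i\le2b^{i-1}$. Monotonicity and concavity of $\psi_e$ give, for all $r\ge0$,
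$$\psi_e(\mu_er)\le\ell^i_e+(\ell^i_e-\ell^{i-1}_e)\,2^{1-i}r\le b^i_e\,(L+2^{1-i}r).$$
For nodes $c,c'$ in the same component, fix a $b^i$-shortest path $P_i(c,c')$ and write its $b^i$-length as $h\,a_i(c,c')$. Let $\xi^i(c,c')\in\mathcal U$ be the average of the $\zeta^e$ along this path with weights $b_e^i$. Take it to be zero if all these weights vanish. The $k$-length of $P_i(c,c')$ is then at most
$$h\,a_i(c,c')\big(L+2^{1-i}\xi^i_k(c,c')/\bar\zeta_k\big). \tag{14}$$

Put $m_i(o;c,c')=\pi_i(o,c)\,\pi_{i-1}(o,c')$. We claim that, for every $h$ and $o$,
$$\sum_{i=1}^L\sum_{c,c'}m_i(o;c,c')\,a_i(c,c')\le6L. \tag{15}$$
Let $hT_i$ be the expected $b^i$-distance from $o$ to a node drawn from $\pi_i(o,\cdot)$. An $\ell^i$-shortest path has $b^i$-length at most $\rho_i-\rho_{i-1}+\rho_i/L$. So (13) gives $T_i\le\ln(Z_{i-1}(o)/Z_i(o))+1$. Since the network is undirected, we can join $c$ to $c'$ through $o$. The $i$-th term of (15) is therefore at most $T_i+2T_{i-1}$. The logarithms telescope, and the total is at most $3(\ln n+L)\le6L$.

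**Step 2: easy and hard commodities.** Ignore commodities with $d_k=0$. For the others, let $h_k$ be the integer power of two with
$$130L^2h_k\le d_k<260L^2h_k. \tag{16}$$
Call $k$ *easy* if $\rho_0(s_k,t_k)>h_k$, and *hard* otherwise. Since $\rho_0(s_k,t_k)=\delta_k(\mu)$, inequality (9) gives
$$\sum_{k\text{ easy}}\bar\zeta_kh_k\le\Lambda. \tag{17}$$
For hard $k$, let $j_k$ be the largest $j\in\{0,\dots,L\}$ with $\rho_j(s_k,t_k)\le h_k$. We have $j_k<L$, because $\rho_L(s_k,t_k)\ge d_k>h_k$.

**Step 3: a random route.** Fix a hard $k$, use the scale $h=h_k$, and write $j=j_k$. Independently draw $c_i\sim\pi_i(s_k,\cdot)$ for $j\le i\le L$ and $c_i'\sim\pi_i(t_k,\cdot)$ for $j<i\le L$. Put $c'_j=c_j$ and consider the walk
$$s_k\to c_L\to\dots\to c_j=c'_j\to\dots\to c'_L\to t_k.$$
The first and last pieces are $\ell^L$-shortest paths. By (13) and $r_{ek}\le2^L$, each has expected $k$-length at most $hL$.

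The other pieces are the paths $P_i(c_i,c_{i-1})$ and the reversed paths $P_i(c'_i,c'_{i-1})$. The pair $(c_i,c_{i-1})$ has law $m_i(s_k;\cdot,\cdot)$. By (12), the law of $(c_i',c'_{i-1})$ is at most $8m_i(t_k;\cdot,\cdot)$. Define
$$M_k(o)=\sum_{i=j_k+1}^L\sum_{c,c'}2^{-i}m_i(o;c,c')\,a_i(c,c')\,\xi^i_k(c,c').$$
The expected $k$-length of the walk is at least $d_k$, so (14)–(16) yield
$$130L^2\le\frac{d_k}{h}\le2L+96L^2+16\,\frac{M_k(s_k)+M_k(t_k)}{\bar\zeta_k}.$$
As $2L\le L^2$, some $o_k\in\{s_k,t_k\}$ satisfies
$$M_k(o_k)\ge L^2\bar\zeta_k. \tag{18}$$

**Step 4: local scenarios.** Consider the tuples $(h,i,c,c',\vartheta)$ in which $h$ is the scale of some hard commodity, $1\le i\le L$, the nodes $c,c'$ lie in one component, and $\vartheta\in(0,1)$. Give them the measure $L^{-2}2^{-i}a_i(c,c')\,d\vartheta$. Here $a_i$ and $m_i$ are taken at scale $h$. For each tuple let
$$S=\{k\text{ hard}:\ h_k=h,\ j_k<i,\ m_i(o_k;c,c')>\vartheta\}.$$
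Call an edge *priced* if $\ell^i_e\ge h/(2n)$ and one of its ends lies within $\rho_i$-distance $h$ of some $o_k$ with $k\in S$. Define
$$
\eta_k=\xi_k^i(c,c')\frac{L^2\bar\zeta_k}{M_k(o_k)}\quad(k\in S),\qquad z_e=2^i\mu_e\min\{1,h/\ell_e^i\}\quad(e\text{ priced}),
$$
with all other entries zero. The induced measure $\nu$ on pairs $(\eta,z)$ has finite support.

By (18), $\eta\le\xi^i(c,c')$, so $\eta\in\mathcal U$. The definition of $M_k$ gives $\int\eta_k\,d\nu=\bar\zeta_k$ for hard $k$. The integral is zero for all other $k$, so $\int\eta\,d\nu\in\mathcal U$.

We next show that $\delta_k(z)\ge h/2$ for $k\in S$. By concavity, a priced edge has $\psi_e(z_e)\ge\min\{\ell_e^i,h\}$. Since $i>j_k$, every simple path from $o_k$ to the other end of commodity $k$ has $\ell^i$-length greater than $h$. Take its first initial segment of length greater than $h$. Every edge of this segment has an end within distance $h$ of $o_k$, and the numbers $\min\{\ell^i_e,h\}$ along it add up to at least $h$. The edges with $\ell^i_e<h/(2n)$ contribute less than $h/2$, and the others are priced. This proves the claim.

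**Step 5: the total price.** Let $e=\{o,o'\}$. If $\ell^0_e=0$, then $e$ is never priced, by (11). Suppose that $e$ is priced for some tuple. Applying (12) at levels $i$ and $i-1$ gives
$$\vartheta<64\big(m_i(o;c,c')+m_i(o';c,c')\big).$$
Also $h\le2n\ell_e^i\le4^L\ell^0_e$ and $z_e\le2^i\mu_e\min\{1,h/\ell_e^0\}$. The sum of $\min\{1,h/\ell^0_e\}$ over all powers of two $h\le4^L\ell_e^0$ is at most $2+2L\le3L$. Using (15) at both ends of $e$ and at each scale, we obtain
$$\int z_e\,d\nu\le L^{-2}\mu_e\cdot3L\cdot64\cdot12L=2304\,\mu_e.$$

Lemma 3 now gives $\frac12\sum_{k\text{ hard}}\bar\zeta_kh_k\le2304\,\kappa(\Delta)\Lambda$. Together with (16) and (17),
$$\sum_k\bar\zeta_kd_k\le260\cdot4609\,\kappa(\Delta)L^2\Lambda\le2^{21}\kappa(\Delta)L^2\Lambda.$$
This is (10). □

### 3.3. Proof of Theorem 2

Here $\mathcal U=\{0\le\zeta\le\theta:\mathbf 1^\top\zeta\le\Gamma\}$, and Lemma 3 applies with $\kappa(2)<4$. We may discard the nodes outside the component of the sink.

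For a node $o$, let $R_i(o)$ be the least radius at which the closed $\rho_i$-ball around $o$ contains the sink, or contains origins of commodities whose $\theta_k$ add up to at least $\Gamma$. Then $R_i$ is $1$-Lipschitz for $\rho_i$, and $R_{i-1}\le R_i\le2R_{i-1}$.

**Step 1: reduction to radii.** Put $i_k=\lceil\log_2(\theta_k/\bar\zeta_k)\rceil\in\{0,\dots,L\}$. The $k$-lengths are at most $\ell^{i_k}$. We claim that
$$d_k\le R_{i_k}(s_k)+\frac1\Gamma\Big(\tau+\beta\sum_e\mu_er_{ek}\Big). \tag{19}$$
This is clear if the ball that defines $R_{i_k}(s_k)$ contains the sink. Otherwise some $\zeta\in\mathcal U$ with $\mathbf 1^\top\zeta=\Gamma$ is supported on commodities $k'$ that start in this ball. Each of them satisfies $d_k\le R_{i_k}(s_k)+\delta_{k'}((\mu_er_{ek})_e)$. Averaging with weights $\zeta_{k'}/\Gamma$ and using (9) proves (19).

Since $\mathbf 1^\top\bar\zeta\le\Gamma$ and $\mathbf 1^\top\zeta^e\le\Gamma$, the last terms in (19), weighted by $\bar\zeta_k$, add up to at most $\Lambda$.

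**Step 2: choice of a threshold.** We use the single scale $h=400\Lambda/\Gamma$. For $T\in[2Lh,4Lh]$, let $J_o(T)$ count the levels $j\in\{0,\dots,L\}$ with
$$R_{j-1}(o)-h\le T<R_j(o)+h, \tag{20}$$
where the left inequality is omitted for $j=0$. Without the margins $h$, these intervals are disjoint. The average of $J_o(T)$ over $T$ is therefore at most $1+(L+1)/L\le3$. Fix $T$ such that
$$\sum_{e=\{o,o'\}}\mu_e\big(J_o(T)+J_{o'}(T)\big)\le6\,\mathbf 1^\top\mu.$$
In this proof, let $j_k$ be the least $j\in\{0,\dots,L\}$ with $R_j(s_k)>T$, or $\infty$ if there is none. Put $M=\sum_k2^{-j_k}\theta_k$.

**Step 3: $M\le\Gamma$.** Give the tuples $(j,c,\vartheta)$, with $0\le j\le L$, $c$ a node and $\vartheta\in(0,1)$, the measure $2^{-j}d\vartheta$. For each tuple let
$$S=\{k:\ j_k=j,\ \rho_j(s_k,c)\le T/2,\ \pi_j(s_k,c)>\vartheta\}.$$
Put $\eta_k=\theta_k$ for $k\in S$. Put $z_e=2^j\mu_e$ if an end of $e$ lies within $\rho_j$-distance $h$ of some $s_k$ with $k\in S$. All other entries are zero. Let $\nu$ be the induced measure.

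The origins of the commodities in $S$ lie within distance $T$ of each other, and $R_j(s_k)>T$ for $k\in S$. Hence $\mathbf 1^\top\eta<\Gamma$ and $\eta\in\mathcal U$. The sink is farther than $T\ge h$ from these origins, so the initial-segment argument of §3.2 gives $\delta_k(z)\ge h$ for $k\in S$.

The nodes farther than $T/2$ from $s_k$ have total probability at most $n\mathrm e^{-L}\le\frac12$ under $\pi_j(s_k,\cdot)$. Therefore
$$\tfrac12\,2^{-j_k}\theta_k\le\int\eta_k\,d\nu\le2^{-j_k}\theta_k.$$
If $\rho_j(o,s_k)\le h$ for some $k\in S$, then $j$ satisfies (20) at $o$, and $\vartheta<8\pi_j(o,c)$ by (12). The choice of $T$ thus gives $\int\mathbf 1^\top z\,d\nu\le48\,\mathbf 1^\top\mu$.

Suppose that $M>\Gamma$. Scale $\nu$ down until $\int\mathbf 1^\top\eta\,d\nu=\Gamma/2$. Then $\int\eta\,d\nu\in\mathcal U$, and Lemma 3 gives $200\Lambda=h\Gamma/2\le4\cdot48\Lambda$. This is a contradiction.

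**Step 4: summation.** Since $M\le\Gamma$, the restriction of $\theta$ to $\{k:j_k=0\}$ lies in $\mathcal U$. By concavity,
$$\bar\zeta_kd_k\le\bar\zeta_k\delta_k(\mu\theta_k/\bar\zeta_k)\le\theta_k\delta_k(\mu).$$
By (9), the commodities with $j_k=0$ therefore contribute at most $\Lambda$ to $\sum_k\bar\zeta_kd_k$.

For the others we use (19). If $j_k>i_k$, then $R_{i_k}(s_k)\le T$. If $1\le j_k\le i_k$, then
$$\bar\zeta_kR_{i_k}(s_k)\le\bar\zeta_k2^{i_k-j_k+1}T\le4\cdot2^{-j_k}\theta_kT.$$
Altogether,
$$\sum_k\bar\zeta_kd_k\le2\Lambda+\Gamma T+4MT\le(2+8000L)\Lambda\le2^{13}L\Lambda.$$
This is (10). □

### 3.4. Extension to cost ratios and other uncertainty sets

**Corollary 1.** *In the setting of Theorem 1 or 2, suppose that there is a $\gamma\ge1$ such that $tx\in\mathcal X$, $f(tx)\le t^\gamma f(x)$ and $g_e(tx,ty)\le t^\gamma g_e(x,y)$ for all $t\ge1$, $x\in\mathcal X$, $y\ge0$ and $e$. Then $\operatorname{ldr}(\mathcal U)\le\alpha^\gamma\operatorname{opt}(\mathcal U)$.*

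*Proof.* Multiplying $x$ and all flows by $\alpha$ shows that $\operatorname{opt}(\alpha\,\mathcal U)\le\alpha^\gamma\operatorname{opt}(\mathcal U)$. □

For example, suppose that all capacity and stock are bought here-and-now at linear prices without upper limits, and that transport costs are linear. Then $\gamma=1$ and $\operatorname{ldr}$ is the value of a linear program of polynomial size. It gives an $O(\log^2N)$-approximation for bounded $\Delta$, and an $O(\log N)$-approximation in the setting of Theorem 2. This answers the question of El Housni and Goyal (2021) for such models on undirected networks.

The dual approach needs a polyhedral uncertainty set. Since Theorem 1 allows parallel commodities, a standard piecewise linear approximation extends it to separable convex sets.

**Corollary 2.** *Let the costs satisfy Assumption 1, and let*
$$\mathcal U=\Big\{\zeta\ge0:\ \sum_k\chi_{lk}(\zeta_k)\le1,\ \ l=1,\dots,p\Big\}$$
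*be compact. Suppose that the $\chi_{lk}:\mathbb R_+\to\mathbb R_+$ are convex with $\chi_{lk}(0)=0$, and that for each $k$ at most $\Delta$ of them are not identically zero. Then there is an explicit packing polytope $\mathcal U'$ on $1+\lceil\log_2K\rceil$ copies of each commodity such that*
$$\operatorname{opt}(\mathcal U)\le\operatorname{ldr}(\mathcal U')\le\operatorname{opt}(\alpha'\mathcal U),\qquad\alpha'=O\big(\kappa(\Delta+1)\log^2N\big).$$

*Proof.* Let $\theta_k=\max_{\zeta\in\mathcal U}\zeta_k$, $J=\lceil\log_2K\rceil$ and $\theta_{kj}=2^{-j}\theta_k$ for $0\le j\le J$. Define
$$\widehat{\mathcal U}=\Big\{\eta:\ 0\le\eta_{kj}\le\theta_{kj},\ \ \sum_{k,j}\frac{\chi_{lk}(\theta_{kj})}{\theta_{kj}}\eta_{kj}\le1\ \ \forall l\Big\},\qquad(\Pi\eta)_k=\sum_j\eta_{kj}.$$
Let $\eta\in\widehat{\mathcal U}$ and $Y=(\Pi\eta)_k>0$. The copies with $\theta_{kj}\ge Y/4$ carry at least $Y/2$. By convexity they contribute at least $\chi_{lk}(Y/4)$ to row $l$. Hence $\Pi\widehat{\mathcal U}\subseteq4\,\mathcal U$.

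Conversely, let $\zeta\in\mathcal U$. Round each $\zeta_k\ge\theta_{kJ}$ down to the nearest $\theta_{kj}$ and fill only that copy. This gives a point $\eta^1\in\widehat{\mathcal U}$. Filling only the copies $j=J$ gives a point $\eta^2\in\widehat{\mathcal U}$, because $\chi_{lk}(\theta_{kJ})\le1/K$. We have $\zeta\le2\Pi(\eta^1+\eta^2)$, and $\Pi\widehat{\mathcal U}$ is convex and down-closed. Hence $\mathcal U\subseteq4\Pi\widehat{\mathcal U}$.

Thus $\mathcal U'=4\,\widehat{\mathcal U}$ satisfies $\mathcal U\subseteq\Pi\,\mathcal U'\subseteq16\,\mathcal U$. The recourse cost depends only on $\Pi\eta$, so Theorem 1 gives the claim. □

## 4. Example 1: distribution with commitments

### 4.1. Problem formulation

In the distribution problem of de Ruiter et al. (2023), stock $x\in\mathcal X\subseteq\mathbb R_+^n$ and unrestricted commitments $\bar y_{ij}$ are chosen here-and-now, at cost $c^\top x$. The demand lies in the budget set (3). The second stage is
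$$\min_{y\ge0}\Big\{\sum_{i\ne j}t_{ij}\big(y_{ij}+\tfrac12(y_{ij}-\bar y_{ij})^2\big)\ \Big|\ x+\operatorname{net}(y)\ge\zeta\Big\},$$
where $\operatorname{net}(y)_i=\sum_j(y_{ji}-y_{ij})$. With $\sigma_{ij}=u_j-u_i+v_{ij}-t_{ij}$, the dualized worst-case cost is
$$\sup_{\substack{(u,v,w)\ge0\\ \sigma_{ij}^2\le t_{ij}w_{ij}}}\ \min_{\lambda\ge0}\Big\{\mathbf 1^\top\lambda-u^\top x-\sum_{i\ne j}\big(\sigma_{ij}\bar y_{ij}+\tfrac12w_{ij}\big)\ \Big|\ D^\top\lambda\ge u\Big\}. \tag{21}$$
In this section $\operatorname{opt}$ refers to this model, and $\operatorname{ldr}$ to rules that are affine in $(u,v,w)$. The commitments make the arc costs neither monotone nor symmetric, so Theorem 2 does not apply directly.

### 4.2. Result

**Corollary 3.** *If $t_{ij}=t_{ji}>0$ for all $i\ne j$, then for any $\mathcal X\subseteq\mathbb R^n_+$,*
$$\operatorname{opt}(\mathcal U)\le\operatorname{ldr}(\mathcal U)\le\operatorname{opt}(4\alpha\,\mathcal U),\qquad\alpha=2^{14}\lceil\log_2(2n+2)\rceil.$$

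*Proof.* Only the second inequality needs proof. Let $(x,\bar y')$ have finite worst-case second-stage cost $\tau$ on $4\alpha\,\mathcal U$. Let $y^0$ be its optimal recourse at zero demand, and put $x'=x+\operatorname{net}(y^0)\ge0$. We keep $x$ and choose the commitments $\bar y=y^0/2$. Then $\sum t_{ij}\bar y_{ij}\le\tau/2$, and $x''=x+\operatorname{net}(\bar y)$ satisfies $x''\ge x'/2$.

Form an undirected network in which edge $\{i,j\}$ costs $g_{ij}(y)=t_{ij}(y+y^2/2)$. Join each node $i$ to a common sink by a free edge of capacity $x_i''$.

For $\zeta\in\alpha\,\mathcal U$, let $y$ be the optimal recourse of $(x,\bar y')$ at $4\zeta$. The signed flow $(y-y^0)/4$ has net inflow at least $\zeta-x'/4\ge\zeta-x''$. After surplus flow is discarded, it serves $\zeta$ in the new network. By convexity its cost is at most
$$\tfrac12\sum_{i\ne j}g_{ij}\big(\tfrac12|y_{ij}-y^0_{ij}|\big)\le\tfrac14\sum_{i\ne j}t_{ij}\Big(y_{ij}+y_{ij}^0+\tfrac12(y_{ij}-\bar y'_{ij})^2+\tfrac12(y^0_{ij}-\bar y'_{ij})^2\Big)\le\frac\tau2.$$
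By (8), the new network has $B(\mathcal U)\le\tau/2$.

Put $z_{\{i,j\}}=(w_{ij}+w_{ji})/2$, and put $z_i=x_i''u_i$ on the sink edges. These are linear in the parameters of (21). On the uncertainty set of (21),
$$g_{ij}^*(|u_i-u_j|)=\frac{(|u_i-u_j|-t_{ij})_+^2}{2t_{ij}}\le z_{\{i,j\}},$$
and the conjugate cost of the sink edge at $i$, evaluated at $u_i$, equals $z_i$. Hence $u\le\delta(z)$.

Every $q$ feasible in (6) thus gives a feasible rule $\lambda=q^0+\sum_eq^ez_e$ in (21). Moreover,
$$u^\top x+\sum\big(\sigma_{ij}\bar y_{ij}+\tfrac12w_{ij}\big)\ge\mathbf 1^\top z-\sum t_{ij}\bar y_{ij}.$$
The value of this rule is therefore at most $\mathbf 1^\top q^0+\tau/2$. Taking the infimum over $q$ gives at most $\tau$. □

With tight upper bounds on the stock, $\operatorname{opt}(4\alpha\,\mathcal U)$ can be infinite. If $c\ge0$ and $\mathcal X$ is closed under scaling up, the argument of Corollary 1 gives the cost ratio $O(\log^2n)$.

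## 5. Example 2: instances with a large gap

We now prove Theorem 3. The following lemma shows that general linear decision rules gain at most a constant over the rules (6).

**Lemma 4.** *If there are no here-and-now variables and all $g_e$ are finite with $g_e(0)=0$, then $B(\mathcal U/4)\le A(\mathcal U)$.*

*Proof.* See Appendix A. □

It therefore suffices to find $\mathcal U_0$ and $\alpha_0$ with $B(\mathcal U_0/\alpha_0)>W(\mathcal U_0)$. The set $\mathcal U=4\,\mathcal U_0/\alpha_0$ then satisfies $A(\mathcal U)>W(\tfrac14\alpha_0\,\mathcal U)$. Dividing $\bar\zeta$ and all $\zeta^e$ by $\alpha_0$ does not change $d_k$. So every point that is feasible in (7) for $\mathcal U_0$ gives
$$B(\mathcal U_0/\alpha_0)\ge\frac1{\alpha_0}\sum_k\bar\zeta_kd_k-\mathbf 1^\top\mu. \tag{22}$$

### 5.1. Expanders: parts (a) and (b)

**The instance.** For some constant $b\ge3$ there are arbitrarily large $b$-regular graphs on $m$ nodes in which at least $|S|$ edges leave every set $S$ with $|S|\le m/2$. As in Goyal et al. (2011), join every node of such a graph to a sink by an edge, called its *port*.

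Put $R=\lfloor\frac14\log_bm\rfloor$. Take $J=1$ for part (a) and $J=\lfloor\ln m/(12\ln\ln m)\rfloor$ for part (b). Let $\gamma=\lceil\log_2(J^2R)\rceil$. For large $m$ we have $\gamma\ge1$ and $2^{\gamma J}\le m^{1/4}$.

An expander edge costs $(y/2)^\gamma$ and a port costs $(Ry/2)^\gamma$. For each expander node $o$ and each $j=1,\dots,J$, there is a commodity $(j,o)$ from $o$ to the sink. With $\Gamma_j=m/(R\,2^{\gamma j})$, let
$$\mathcal U_0=\Big\{\zeta:\ 0\le\zeta_{jo}\le2^j,\ \ \sum_{j,o}\frac{\zeta_{jo}}{2^j\Gamma_j}\le1\Big\}.$$
For $J=1$ this set has the form (3).

**The adjustable cost.** Fix $\zeta\in\mathcal U_0$ and $j$. The supplies $2^{-j}\zeta_{jo}$ are at most one, and their sum is at most $\Gamma_j\le m/(2R)$. They can be routed with capacity $1$ on the expander edges and $1/R$ on the ports. Indeed, the cut condition follows from expansion for sets of at most $m/2$ nodes, and from the ports for larger sets.

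Choose such a flow with least total load on the expander edges. A node that sends flow along an expander edge has a saturated port, since otherwise some of this flow could leave there. At most $R\Gamma_j$ ports are saturated. Let $u_{ej}\in[0,1]$ be the fraction of the capacity of $e$ that this flow uses. Then
$$\sum_eu_{ej}\le(b+1)R\,\Gamma_j=(b+1)\,m\,2^{-\gamma j}.$$
Multiply the $j$-th flow by $2^j$ and add the flows. Edge $e$ then costs
$$\Big(\sum_j2^{j-1}u_{ej}\Big)^\gamma\le\sum_j2^{\gamma j}u_{ej}.$$
This inequality holds at the vertices of $[0,1]^J$, and hence on the whole cube by convexity. It follows that $W(\mathcal U_0)\le(b+1)mJ$.

**The cost of the rules.** Take $\mu_e=J$ and $\bar\zeta_{jo}=2^j\Gamma_j/(Jm)$. Call an edge *near* $o$ if one of its ends is an expander node within $R$ expander hops of $o$. Put $\zeta^e_{jo}=2^j$ if $e$ is near $o$, and zero otherwise. An edge is near at most $2bm^{1/4}$ nodes. Thus $\zeta^e$ uses at most $2bJR/\sqrt m$ of the budget, and $\zeta^e\in\mathcal U_0$ for large $m$.

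Let $k=(j,o)$ and let $e$ be near $o$. Then $\mu_er_{ek}=J^2R\,2^{\gamma j}\le2^{\gamma(j+1)}$. On an expander edge, $\psi_e(t)\ge t/(2t^{1/\gamma})$, as one sees by treating $y\le2t^{1/\gamma}$ and $y>2t^{1/\gamma}$ separately. Hence
$$\bar\zeta_k\,\psi_e(\mu_er_{ek})\ge\frac{J\,2^j}{2^{j+2}}=\frac J4.$$
On a port the bound is $R$ times as large. Every path from $o$ to the sink uses $R$ expander edges near $o$ or a port near $o$. Therefore $\bar\zeta_kd_k\ge JR/4$.

There are $mJ$ commodities, and $\mathbf 1^\top\mu\le(b+1)mJ$. For $\alpha_0=JR/(9(b+1))$, inequality (22) gives
$$B(\mathcal U_0/\alpha_0)\ge\tfrac54(b+1)mJ>W(\mathcal U_0).$$
Since $\log N=\Theta(\log m)$, parts (a) and (b) follow. □

### 5.2. Stars: part (c)

Take a star with $K=m^2+1$ leaves, the sink at its centre, and one commodity per leaf. Let $g_e(y)=(y-1/m)_+$, so that $\psi_e(t)=\min\{mt,1\}$. Let $\mathcal U_0$ consist of the $\zeta\ge0$ in which any $m$ coordinates add up to at most one. Fewer than $m$ coordinates can exceed $1/m$, so $W(\mathcal U_0)\le1$.

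Take $\bar\zeta_k=1/m$ and $\mu_e=1/m^2$, and let $\zeta^e$ be the unit vector of the commodity on $e$. Then $d_k=1$. For $\alpha_0=m/2$, inequality (22) gives $B(\mathcal U_0/\alpha_0)\ge K/m^2>1$. Finally, $N=m^2+2$ and $\Delta=\binom{m^2}{m-1}\le m^{2m}$, so $\kappa(\Delta)=O(m)$. □

### 5.3. Challenges with directed networks

The statement on fixed routings in Theorems 1 and 2 fails for directed networks, as a network of Azar et al. (2004) shows. Take $m$ hubs, each with a free arc of capacity $\sqrt m$ to the sink. For each pair of hubs, add a source with free uncapacitated arcs to these two hubs. Demands are at most one and add up to at most $m$.

The demand that is confined to a set $S$ of hubs is at most $\min\{m,|S|^2\}\le|S|\sqrt m$. So every scenario can be routed. Under a fixed routing, however, some hub receives at least $(m-1)/2$ when its $m-1$ sources all have unit demand. Fixed routings therefore lose a factor $\Omega(N^{1/4})$.

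## 6. Conclusion and future research

For convex flows on undirected networks, dual linear decision rules lose at most a scaling of the uncertainty set by $O(\log^2N)$, provided that this set is a packing polytope with boundedly many constraints per demand. For a common sink and the budget set (3), the worst-case scaling is $\Theta(\log N)$. Rules that depend on a single affine parameter per edge already achieve these bounds.

A factor $\log\log N$ remains between Theorem 1 and Theorem 3(b). We also do not know whether the losses in $N$ and in $\Delta$ must multiply. Another direction is to replace the network by a general totally unimodular recourse matrix with even convex costs, for which the metric arguments of §3 would need a substitute.

## A. Appendix: Proof of Lemma 4

Here $\mathcal V$ consists of triples $(v,w,z)$. Let $\lambda(v,w,z)$ be a feasible affine rule with finite value $a$, and write
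$$\lambda^0(w,z)=\lambda(0,w,z)=q^0+\sum_e(p^ew_e+q^ez_e).$$
The set $\mathcal V$ is invariant under $v\mapsto-v$, and $\lambda\ge0$ on it. Hence $\lambda^0(w,z)\ge\frac12\lambda(v,w,z)$ on $\mathcal V$. Taking $w_e=\psi_e(z_e)$ and shortest-path potentials for $v$ gives
$$D^\top\lambda^0(\psi(z),z)\ge\tfrac12\delta(z)\qquad\forall z\ge0. \tag{23}$$

On $\mathcal C=\{(w,z):z\ge0,\ 0\le w_e\le\psi_e(z_e)\ \forall e\}$ we have $\lambda^0\ge0$ and $\mathbf 1^\top\lambda^0\le a+\mathbf 1^\top z$. Setting $w=0$ shows that $q^0\ge0$, $q^e\ge0$, $\mathbf 1^\top q^0\le a$ and $\mathbf 1^\top q^e\le1$.

Fix a component $l$ and set $w_e=0$ wherever $p^e_l\ge0$. Nonnegativity of $\lambda^0_l$ gives $\sum_e(p_l^e)_-w_e\le q_l^0+\sum_eq_l^ez_e$ on $\mathcal C$. Consequently,
$$\sum_e(p^e)_+w_e\le\lambda^0(w,z)\qquad\text{on }\mathcal C.$$
With $P_e=\mathbf 1^\top(p^e)_+$ we obtain $\sum_e(P_ew_e-z_e)\le a$ on $\mathcal C$. By (5), this means $\sum_eg_e(P_e)\le a$.

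Since $P_ew_e\le g_e(P_e)+z_e$ on $\mathcal C$, the rule
$$\lambda'(z)=q^0+\sum_eq^ez_e+\sum_{e:P_e>0}\frac{(p^e)_+}{P_e}\big(g_e(P_e)+z_e\big)$$
dominates $\lambda^0$ on $\mathcal C$. Its coefficients are nonnegative. The entries of its constant term add up to at most $2a$, and those of the coefficient of each $z_e$ add up to at most $2$. The set $\mathcal U/4$ has the matrix $4D$. By (23), $\lambda'/2$ is feasible in (6) for $\mathcal U/4$, with value at most $a$. □
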